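\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ad}{\mathbb{A}}
\newcommand{\OK}{\mathcal{O}_K}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Halt}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ia}{\mathfrak{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Minimizing and Learning Weighted Automata beyond Number Rings:
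The Boundary of Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted automata over a number ring can be learned with at most one state more than necessary (Aristote et al.\ 2025). We determine the finitely generated integral domains over which a guarantee of this kind is possible, with no restriction on running time. An automaton within an additive constant of the least number of states can be computed, or learned, if and only if the domain has Krull dimension at most one or is regular of dimension two. In dimension one we compute a minimal automaton, by a local--global principle. Over all other finitely generated domains, among them $\ZZ[t_1,t_2]$ and $\ZZ[t^2,t^3]$, no algorithm comes within a factor $1+\delta$ of the minimum, for some $\delta>0$ depending on the ring.

We also show that the one extra state can be impossible to remove. If a number ring $\OK$ has a prime of norm $3$ whose ideal class has sufficiently large order, then it is undecidable whether an automaton over $\OK[t]$ is state-minimal. Over this ring the principal ideal problem is decidable, and automata with one extra state are computable.
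\end{abstract}

\begin{IEEEkeywords}
weighted automata, minimization, active learning, Fatou extension, number rings, Hilbert's tenth problem.
\end{IEEEkeywords}

\section{Introduction}

Angluin's algorithm~\cite{angluin} identifies a regular language from membership and equivalence queries, and the automaton it returns is the smallest deterministic one. Learning and minimization also go together for automata weighted over a field~\cite{schutz,beimel}, where the least number of states is the rank of the Hankel matrix. The same number of states suffices over a principal ideal domain~\cite{fliess}. Learning algorithms for such domains were given in~\cite{heerdt}, and a polynomial-time algorithm for $\ZZ$ in~\cite{buna}. A recent learner for more general semirings is based on SMT solving~\cite{smt}.

Aristote, van Gool, Petri\c{s}an and Shirmohammadi~\cite{agps} showed that the rank need not be attained over the ring of integers $\OK$ of a number field, but that one more state suffices over every Dedekind domain. Given a suitable representation of $\OK$, they learn such an \emph{almost-minimal} automaton in polynomial time. They prove that deciding whether the extra state is needed is at least as hard as the principal ideal problem, and they ask for which other rings a bounded number of extra states is enough.

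The corresponding existence problem has a long history in systems theory. Sontag~\cite{sontag} described the realizations of minimal rank over a Noetherian domain. Rouchaleau and Sontag~\cite{rs} characterized the Noetherian domains over which the rank is always attained. The basic obstruction beyond dimension two is classical.

\begin{example}\label{ex:koszul}
The matrix
\[
\begin{pmatrix}0&z&-y\\-z&0&x\\y&-x&0\end{pmatrix}
\]
has rank two, but it is not the product of a $3\times2$ and a $2\times3$ matrix over $\QQ[x,y,z]$.
\end{example}

Examples of this kind show that the rank can be the wrong target. They do not prevent an algorithm from finding the smallest automaton that does exist over the ring. This is the question we study: \emph{over which rings can a minimal, or almost-minimal, automaton be computed?} We work with finitely generated rings. The weights of any one automaton generate such a ring, and equivalence of automata over it is decidable.

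The existence of an equivalent automaton with $m$ states is a Diophantine problem, but this does not by itself make it hard. Over $\ZZ$, tensor rank is undecidable~\cite{shitov}, while automata are minimized in polynomial time.

\subsection{Overview of Main Results}

For a language $L\colon\Sigma^*\to R$, let $\st_R(L)$ be the least number of states of an $R$-weighted automaton ($R$-WA) computing $L$. The ring is fixed throughout, and algorithms may depend on it.

\begin{theorem}\label{thm:main}
Let $R$ be a finitely generated domain. Consider algorithms that receive an $R$-WA for a language $L$ and return an equivalent $R$-WA, and write $s=\st_R(L)$.
\begin{enumerate}
\item[(a)] If $\dim R\le1$, some algorithm returns exactly $s$ states.
\item[(b)] If $\dim R=2$ and $R$ is regular, some algorithm returns at most $s+2$ states.
\item[(c)] If $\dim R=2$, some algorithm returns at most $\kappa s$ states, for a constant $\kappa$.
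\item[(d)] If $\dim R=2$ and $R$ is not regular, or if $\dim R\ge3$, there is $\delta>0$ such that no algorithm always returns at most $(1+\delta)s+O(1)$ states.
\end{enumerate}
The same four statements hold for exact learning from value and equivalence queries.
\end{theorem}

For example, minimal automata are computable over every order $\mathfrak o$ of a number field. Over $\mathfrak o[t]$, they can be approached within an additive constant if and only if $\mathfrak o$ is the maximal order. Over $\ZZ[t_1,\dots,t_d]$, minimal automata are computable if and only if $d\le1$ (see Remark~\ref{rem:free}).

Part (b) combines the duality argument of~\cite{rs} with a theorem of Forster, and we claim no novelty for it. The main point is (d), which follows from a gap theorem that also allows zero divisors. Fix a recursively enumerable, undecidable set $\Halt$ of positive integers.

\begin{theorem}\label{thm:gap}
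Let $R$ be a finitely generated ring that has a non-regular two-dimensional domain as a quotient. This holds whenever $\dim R\ge3$. There are an alphabet, an integer $N\ge1$ and a real $\delta>0$ with the following property. From integers $h,q\ge1$ one can compute an $R$-WA over this alphabet whose language $L$ satisfies
\[
\st_R(L)=Nq\quad\text{if }h\in\Halt,\qquad\qquad
\st_R(L)\ge(1+2\delta)Nq\quad\text{if }h\notin\Halt .
\]
\end{theorem}

The construction uses the matrix of Example~\ref{ex:koszul} to force a normal form on every small automaton. The parameters left free by this form serve as the unknowns of a Diophantine system, and letters of the alphabet impose its equations.

Our last result shows that the additive loss in Theorem~\ref{thm:main}(b) cannot always be avoided. The question that~\cite{agps} relates to the principal ideal problem can become undecidable when one variable is adjoined.

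\begin{theorem}\label{thm:extra}
There is an absolute constant $c_0$ with the following property. Suppose that $\OK$ has a prime ideal of norm $3$ whose class has order greater than $c_0$. Then it is undecidable whether an $\OK[t]$-WA is state-minimal, even among automata with one state more than the rank of their language.
\end{theorem}

This applies to $K=\QQ(\sqrt{-D})$ for all sufficiently large squarefree $D\equiv2\pmod3$. Indeed, $3$ splits as $\pp\bar\pp$, and a generator of $\pp^j$ with $j\ge1$ is irrational, so its norm $3^j$ is at least $D/4$.

We prove no time bounds for the algorithms of Theorem~\ref{thm:main}. The alphabets in the negative results are fixed, but we do not reduce them to two letters. We leave open whether some constant factor is achievable in dimension three or more, and exactly which regular two-dimensional domains admit exact minimization.

\subsection{Guideline for reading the paper}

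Sections~\ref{sec:primer} and~\ref{sec:automata} collect the algebra and the automata theory that we need. Section~\ref{sec:positive} proves parts (a)--(c) of Theorem~\ref{thm:main}. Section~\ref{sec:gap} proves Theorem~\ref{thm:gap} and part (d), and Section~\ref{sec:extra} proves Theorem~\ref{thm:extra}. Two lemmas that do not involve automata are proved in the appendices.

\section{Primer on commutative algebra}\label{sec:primer}

Rings are commutative with unit. A ring is \emph{finitely generated} if it is a quotient of some $\ZZ[t_1,\dots,t_d]$, and its elements are then given by polynomials. Dimension means Krull dimension. A Noetherian local ring with maximal ideal $\mm$ is \emph{regular} if the vector space $\mm/\mm^2$ has the same dimension as the ring; otherwise $\mm/\mm^2$ has larger dimension. A Noetherian ring is regular if its localizations at maximal ideals are. The \emph{rank} of a matrix or module over a domain is taken over the field of fractions.

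We use the following standard properties of a finitely generated domain $R$; see~\cite{matsumura} for background. Every maximal ideal has height $\dim R$ and a finite residue field. The integral closure $\tilde R$ of $R$ in its field of fractions is a finitely generated $R$-module. There is a non-zero $f\in R$ such that $f\tilde R\subseteq R$ and $R[1/f]$ is regular, and some maximal ideal avoids $f$. If $\dim R=1$, then $\tilde R$ is a ring of $S$-integers of a global field, all proper quotients of $R$ and $\tilde R$ are finite, and the Picard group of $R$ is finite.

Over any finitely generated ring, linear systems can be solved and their solution modules computed; see~\cite{asch} and its references. Finally, we need two facts on modules.

\begin{fact}[Forster~\cite{forster}]\label{fact:forster}
Over a Noetherian ring of dimension $d$, a finitely generated module that is generated by $g$ elements at each maximal ideal is generated by $g+d$ elements.
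\end{fact}

\begin{fact}[Serre, Seshadri, Bass; see~\cite{lam}]\label{fact:serre}
Let $R$ be a one-dimensional Noetherian domain, or a polynomial ring in one variable over a Dedekind domain. Every finitely generated projective $R$-module of rank $n\ge1$ is isomorphic to $R^{n-1}\oplus\ia$, for an invertible ideal $\ia$ whose class is unique. A Dedekind domain and its polynomial ring have the same Picard group.
\end{fact}

If such a ring is finitely generated and has a finite Picard group, then freeness of a finitely presented module is decidable. One first tests projectivity, by solving a linear system for a splitting. One then searches for an isomorphism with $R^{n-1}\oplus\ia$, where $\ia$ ranges over a fixed list of class representatives.

\section{Minimal automata and learning problems}\label{sec:automata}

\subsection{Basic definitions}

An $R$-WA with $m$ states over a finite alphabet $\Sigma$ consists of a row $\alpha\in R^{1\times m}$, matrices $\mu(\sigma)\in R^{m\times m}$ for $\sigma\in\Sigma$, and a column $\beta\in R^{m\times1}$. We extend $\mu$ multiplicatively to words. The automaton computes the language $u\mapsto\alpha\mu(u)\beta$. Its \emph{conjugate} by an invertible matrix $g$ is $(\alpha g,\,g^{-1}\mu g,\,g^{-1}\beta)$.

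Over a finitely generated ring, the module spanned by the rows $\alpha\mu(u)$ is computed by adding rows until it stops growing. Applied to the difference of two automata, this decides equivalence.

Let $R$ be a finitely generated domain with field of fractions $K$, and let $L$ be computed by an $R$-WA. The \emph{rank} of $L$ is $n=\st_K(L)$. It is computable, it is at most $\st_R(L)$, and all $n$-state $K$-WAs for $L$ are conjugate~\cite{br}. Fix one of them, $(\alpha,\mu,\beta)$, and put
\[
M^-=\sum_{u}R\,\alpha\mu(u),\qquad G=\sum_uR\,\mu(u)\beta,\qquad
M^+=\{v\in K^{1\times n}: vG\subseteq R\}.
\]
Both $M^-$ and $G$ have rank $n$, and $M^-G\subseteq R$. Hence all three modules are finitely generated, and $M^-\subseteq M^+$. Call a module $M$ with $M^-\subseteq M\subseteq M^+$ a \emph{lattice of $L$} if $M\mu(\sigma)\subseteq M$ for every letter $\sigma$. In particular $M^+$ is a lattice of $L$. The next lemma is standard; compare~\cite{sontag}.

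\begin{lemma}\label{lem:lattice}
If some lattice of $L$ has $m$ generators, then $\st_R(L)\le m$. Moreover, $\st_R(L)=n$ if and only if some lattice of $L$ is free.
\end{lemma}
\begin{proof}
Let the rows of $P$ be the generators. There are $\alpha'$ and $\mu'(\sigma)$ over $R$ with $\alpha=\alpha'P$ and $P\mu(\sigma)=\mu'(\sigma)P$. Then $(\alpha',\mu',P\beta)$ is an $R$-WA for $L$. Conversely, if an $n$-state $R$-WA has conjugate $(\alpha,\mu,\beta)$ under $g$, the rows of $g$ are a basis of a lattice.
\end{proof}

\subsection{Learning and minimization}

A learner may ask for values $L(u)$. It may also submit an $R$-WA, which is either accepted as correct or answered with a word on which it is wrong.

\begin{proposition}\label{prop:learning}
Let $R$ be a finitely generated ring, and let $f$ be any function. An $R$-WA for $L$ with at most $f(\st_R(L))$ states can be learned if and only if one can be computed from an arbitrary $R$-WA for $L$.
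\end{proposition}
\begin{proof}
Given an automaton for $L$, we can answer the queries of a learner, because equivalence is decidable and counterexamples can be found by enumeration. Conversely, a learner can submit all automata in turn until one is accepted, and then run the given algorithm on it.
\end{proof}

This proves the last sentence of Theorem~\ref{thm:main}, so we need not mention queries again.

\subsection{Matrix-valued languages}

Our reductions naturally produce functions $Y\colon\Gamma^*\to R^{\ell\times\ell}$. A \emph{realization of $Y$ on a module $E$} consists of linear maps $U\colon R^\ell\to E$, $M_\sigma\colon E\to E$ and $V\colon E\to R^\ell$ such that $UM_\omega V=Y(\omega)$ for all $\omega\in\Gamma^*$. Here maps are composed from left to right, and $M_\omega$ is the product along $\omega$. The realization has \emph{dimension} $m$ if $E=R^m$.

We encode $Y$ as a language over $\Gamma\sqcup\{\mathtt a,\mathtt b\}$. Let $J$ be the $\ell\times\ell$ matrix with ones at the positions $(i,i+1)$ and zeros elsewhere. A word has at most one factorization into blocks $\mathtt a$ and $\mathtt b\omega\mathtt b$ with $\omega\in\Gamma^*$. If it has none, its value under $L_Y$ is $0$. Otherwise replace the blocks by $J$ and $Y(\omega)$, respectively, and let the value be the $(1,\ell)$ entry of the product.

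\begin{lemma}\label{lem:encode}
A realization of $Y$ of dimension $m$ effectively yields an $R$-WA for $L_Y$ with $\ell+m$ states. An $R$-WA for $L_Y$ with $m'$ states yields a realization of $Y$ on a module $E$ with $R^\ell\oplus E\cong R^{m'}$.
\end{lemma}
\begin{proof}
For the first claim, take state $1$ as initial and state $\ell$ as final, and put
\[
\mu(\mathtt a)=\begin{pmatrix}J&0\\0&0\end{pmatrix},\qquad
\mu(\mathtt b)=\begin{pmatrix}0&U\\V&0\end{pmatrix},\qquad
\mu(\sigma)=\begin{pmatrix}0&0\\0&M_\sigma\end{pmatrix}.
\]
For the second, let $(\alpha,\mu,\beta)$ compute $L_Y$. Let $P$ have the rows $\alpha\mu(\mathtt a^{i-1})$, and let $Q$ have the columns $\mu(\mathtt a^{\ell-i})\beta$, for $1\le i\le\ell$. By the definition of $L_Y$,
\[
PQ=I,\qquad P\mu(\mathtt b\omega)Q=0,\qquad P\mu(\mathtt b\omega\mathtt b)Q=Y(\omega).
\]
Thus $I-QP$ is a projection onto $E=\{v:vQ=0\}$, and $R^\ell\oplus E\cong R^{m'}$. Put $U=P\mu(\mathtt b)$, $M_\sigma=\mu(\sigma)(I-QP)$ and $V=\mu(\mathtt b)Q$. The rows of $P\mu(\mathtt b\omega)$ lie in $E$, so $UM_\omega=P\mu(\mathtt b\omega)$ by induction on $\omega$. Hence $UM_\omega V=Y(\omega)$.
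\end{proof}

\section{Algorithms in dimensions one and two}\label{sec:positive}

\subsection{A local--global principle in dimension one}

Lemma~\ref{lem:lattice} describes the automata whose number of states equals the rank. We show that the existence of an automaton with any larger number of states is governed by congruences.

Let $R$ be a finitely generated domain of dimension one. Let $L$ have rank $n\ge1$, and fix $m>n$. Say that an $m$-state automaton is \emph{triangular of type $b$}, where $0\le b\le m-n$, if it has the following form with blocks of sizes $m-n-b$, $n$ and $b$:
\[
\alpha=(0,\alpha_0,*),\qquad
\mu(\sigma)=\begin{pmatrix}*&*&*\\0&\mu_0(\sigma)&*\\0&0&*\end{pmatrix},\qquad
\beta=\begin{pmatrix}*\\\beta_0\\0\end{pmatrix}.
\]
Whatever the starred entries are, it computes the same language as its \emph{middle block} $(\alpha_0,\mu_0,\beta_0)$. Let $\ia$ range over the non-zero ideals of $\tilde R$ contained in $R$.

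\begin{proposition}\label{prop:hasse}
We have $\st_R(L)\le m$ if and only if, for every $\ia$ and every integer $l$, there is an $m$-state automaton over $R/\ia$ that agrees with $L$ modulo $\ia$ on words of length at most $l$ and has a triangular conjugate over $\tilde R/\ia$.
\end{proposition}
\begin{proof}
Put $\hat R=\varprojlim R/\ia$. It is an open subring of $\varprojlim\tilde R/\ia=\prod_v\mathcal O_v$, the product of the completions of $\tilde R$ at its maximal ideals. Let $\Ad=K\otimes_{\tilde R}\prod_v\mathcal O_v$ be the corresponding ring of finite ad\`eles. Then $K\cap\hat R=R$, and $K$ is dense in $\Ad$ by the Chinese remainder theorem. Since $\mathrm{SL}_m(\Ad)$ is generated by elementary matrices, $\mathrm{SL}_m(K)$ is dense in it.

Suppose that an $m$-state $R$-WA computes $L$. Let $W_1\subseteq K^m$ be the span of its reachable rows, and let $W_0\subseteq W_1$ consist of the rows from which the zero language is computed. Both spaces are invariant, and $\dim W_1/W_0=n$. Each $\mathcal O_v^m$ has a basis adapted to this flag. The automaton therefore has a triangular conjugate over $\prod_v\mathcal O_v$, which we reduce modulo $\ia$.

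Conversely, for each $(\ia,l)$ the witnesses, consisting of an automaton, a conjugating matrix and a type, form a non-empty finite set. The inverse limit of these sets is non-empty. So there is an automaton $\B$ over $\hat R$ that computes $L$ and has a triangular conjugate over $\Ad$, of some type $b$.

Choose words $u_1,\dots,u_n$ and $u'_1,\dots,u'_n$ such that the matrix $(L(u_iu'_j))$ is invertible over $K$. In the middle block, let $P$ have the rows $\alpha_0\mu_0(u_i)$ and $Q$ the columns $\mu_0(u'_j)\beta_0$. Then $PQ=(L(u_iu'_j))$, so $P$ and $Q$ are invertible over $\Ad$. The conjugate of the middle block by $Q$ is
\[
\A_0=\bigl(\alpha_0Q,\ (PQ)^{-1}P\mu_0Q,\ (PQ)^{-1}P\beta_0\bigr).
\]
Its entries are expressed by values of $L$, so $\A_0$ is defined over $K$.

Write $\A_\xi$ for the triangular automaton of type $b$ with middle block $\A_0$ and with the tuple $\xi$ of starred entries. We have shown that $\B$ is the conjugate of some $\A_\xi$ by some $g\in\mathrm{GL}_m(\Ad)$. Since $m>n$, there is a state outside the middle block. Rescaling it changes only $\xi$, and lets us assume $\det g=1$.

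The pairs $(g,\xi)$ with $g\in\mathrm{SL}_m(\Ad)$ for which the conjugate of $\A_\xi$ by $g$ has entries in $\hat R$ thus form a non-empty open set. By density, it contains a pair defined over $K$. The resulting automaton computes $L$ and has entries in $K\cap\hat R=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A domain of dimension zero is a field, and the zero language needs no states. So let $\dim R=1$ and $n\ge1$. The module $M^+/M^-$ is finite. We can therefore list the lattices of $L$ and test each for freeness, which decides whether $\st_R(L)=n$.

For $m>n$, search in parallel for an equivalent $m$-state automaton and for a pair $(\ia,l)$ that violates the condition of Proposition~\ref{prop:hasse}. Exactly one search succeeds. This determines $\st_R(L)$, and enumeration then finds an automaton of that size.
\end{proof}

\subsection{Generators in dimension two}

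\begin{lemma}\label{lem:generators}
Let $R$ be a finitely generated domain of dimension two. There is an integer $\kappa$ such that, for every finitely generated module $G\subseteq K^{n\times1}$ of rank $n$, the module $G^*=\{v\in K^{1\times n}:vG\subseteq R\}$ is generated by $\kappa n$ elements. If $R$ is regular, then $G^*$ is projective and is generated by $n+2$ elements.
\end{lemma}

The proof is in Appendix~\ref{app:generators}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Apply Lemmas~\ref{lem:lattice} and~\ref{lem:generators} to $M^+$. A language of rank $n$ has an automaton with at most $\kappa n$ states, and with at most $n+2$ states if $R$ is regular. Enumeration finds such an automaton, and $n\le s$.
\end{proof}

\begin{remark}\label{rem:free}
Over $\OK[t]$, Fact~\ref{fact:serre} shows that $M^+$ has $n+1$ generators, so automata with one extra state are computable. Freeness of modules, and in particular principality of ideals, is decidable over this ring, as explained in Section~\ref{sec:primer}. Over $\ZZ[t]$ the module $M^+$ is free, so minimal automata are computable.
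\end{remark}

Lemma~\ref{lem:generators} also enters the lower bound, in the following form.

\begin{corollary}\label{cor:factor}
Let $R$ and $\kappa$ be as in Lemma~\ref{lem:generators}, and let $O$ be a localization of $R$. A matrix of rank $j$ over $O$ is a product $PQ$ over $O$ in which $P$ has $\kappa j$ columns.
\end{corollary}
\begin{proof}
After scaling by a unit of $O$, the matrix has entries in $R$. Write it as $P'Q'$ over $K$ with inner dimension $j$. Let $G$ be spanned by the columns of $Q'$. The rows of $P'$ lie in $G^*$, and we express them in terms of $\kappa j$ generators of $G^*$.
\end{proof}

\section{Undecidability over singular surfaces and in higher dimension}\label{sec:gap}

\subsection{The Diophantine problem}

A solution over the ring will give a small automaton, but a small automaton will give a solution only over a function field. We need systems for which this difference does not matter.

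\begin{lemma}\label{lem:dioph}
Let $R$ be a finitely generated ring. Let $S$ be a quotient of $R$ that is a one-dimensional domain of positive characteristic, with field of fractions $F$. There is a computable sequence of systems $\Phi_h$ of equations of degree at most two over $R$, all with the same numbers of equations and unknowns, such that
\begin{itemize}
\item if $h\in\Halt$, then $\Phi_h$ has a solution in $R$;
\item if $h\notin\Halt$, then $\Phi_h$ has no solution in $F$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:dioph} derives this from known results on Hilbert's tenth problem for global function fields.

We use $\Phi_h$ in bilinear form. Replace its $r$ unknowns by a column $\theta$ and a row $\eta$, write each quadratic monomial as $\eta_i\theta_j$, and add the equations $\eta_i=\theta_i$. The system becomes
\begin{equation}\label{eq:bilinear}
b_\nu-a_\nu\theta-\eta d_\nu+\eta c_\nu\theta=0\qquad(\nu\in\Gamma_0).
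\end{equation}
Here $b_\nu$ is a scalar, $a_\nu$ a row, $d_\nu$ a column and $c_\nu$ a square matrix. Neither $r$ nor the finite set $\Gamma_0$ depends on $h$.

\subsection{The construction}

We first justify the second sentence of Theorem~\ref{thm:gap}. If $\dim R\ge3$, pass to a quotient domain of dimension three and localize it at a regular maximal ideal, with generators $t_1,t_2,t_3$. The quadratic form $t_1t_2-t_3^2$ is irreducible over the residue field. The quotient of the local ring by this element is therefore a two-dimensional domain, and it is not regular. The image of $R$ in it is the required quotient.

Now let $R'$ be a non-regular two-dimensional quotient domain of $R$. Choose a maximal ideal at which the localization $O$ of $R'$ is not regular, and let $\mm$ be the maximal ideal of $O$. Then $\mm/\mm^2$ has dimension at least three. Let $p$ be the characteristic of $O/\mm$, and choose a prime $\pp$ of $O$ of height one that contains $p$. The image $S$ of $R$ in $O/\pp$ is a one-dimensional domain of characteristic $p$. Its field of fractions $F$ is the residue field of $O_\pp$. We take the systems~\eqref{eq:bilinear} for this $S$.

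Choose $x,y,z,w\in R$ whose images in $O$ satisfy
\[
x,y,z\in\mm\text{ are linearly independent in }\mm/\mm^2,\qquad x\notin\pp,\qquad 0\ne w\in\pp .
\]
This is possible because some member of a minimal generating set of $\mm$ lies outside $\pp$.

Let $k=q(r+1)$. We index $k$ coordinates by the pairs $(i,u)$ with $1\le i\le q$ and $0\le u\le r$, and call those with a given $i$ the \emph{$i$-th copy}. Define block diagonal $k\times k$ matrices, with one block for each copy:
\[
A_\nu=I_q\otimes\begin{pmatrix}0&a_\nu\\0&0\end{pmatrix},\quad
B_\nu=I_q\otimes\begin{pmatrix}b_\nu&0\\0&0\end{pmatrix},\quad
C_\nu=I_q\otimes\begin{pmatrix}0&0\\0&c_\nu\end{pmatrix},\quad
D_\nu=I_q\otimes\begin{pmatrix}0&0\\d_\nu&0\end{pmatrix}.
\]
Next put
\[
\Omega=\begin{pmatrix}0&zI_k&-yI_k\\-zI_k&0&xI_k\\yI_k&-xI_k&0\end{pmatrix},\qquad
\bx=\begin{pmatrix}xI_k\\yI_k\\zI_k\end{pmatrix},\qquad
\be=\begin{pmatrix}I_k\\0\\0\end{pmatrix}.
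\]
These satisfy
\begin{equation}\label{eq:rules}
\Omega\bx=0,\qquad\bx^{\top}\Omega=0,\qquad\be^{\top}\bx=\bx^{\top}\be=xI_k .
\end{equation}
With blocks of sizes $3k,k,3k$, define the $7k\times7k$ matrices
\[
H=\begin{pmatrix}\Omega&0&0\\w\be^{\top}&0&0\\0&-w\be&\Omega\end{pmatrix},\qquad
T_\nu=\begin{pmatrix}0&0&0\\0&xA_\nu&-xB_\nu\bx^{\top}\\0&\be C_\nu&-\be D_\nu\bx^{\top}\end{pmatrix}.
\]
Let $T_\Delta$ be the diagonal matrix that multiplies the $i$-th copy by $x^i$ in each of the seven groups of $k$ coordinates. Finally, put
\[
\Gamma=\Gamma_0\sqcup\{\Delta\},\qquad Y(\omega)=T_\omega H\quad(\omega\in\Gamma^*).
\]
This is a realization of dimension $7k$, so Lemma~\ref{lem:encode} gives an automaton for $L_Y$. It is the automaton of Theorem~\ref{thm:gap}.

We record two properties. First, \eqref{eq:rules} gives
\begin{equation}\label{eq:TH}
T_\nu H=w\begin{pmatrix}0&0&0\\xA_\nu\be^{\top}&x^2B_\nu&0\\\be C_\nu\be^{\top}&x\be D_\nu&0\end{pmatrix}.
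\end{equation}
Second, $H$ has rank $6k$ over $O$. Indeed, over the field of fractions the kernel of $\Omega$ is spanned by the columns of $\bx$, and $w\be^{\top}\bx=wxI_k$ is invertible. So the first block column of $H$ has rank $3k$. The last block row has rank $3k$ for the same reason, and $H$ is the direct sum of their non-zero parts.

\subsection{From solutions to realizations}

\begin{lemma}\label{lem:yes}
If~\eqref{eq:bilinear} has a solution in $R$, then $Y$ has a realization of dimension $6k$ over $R$.
\end{lemma}
\begin{proof}
Let $X=I_q\otimes\left(\begin{smallmatrix}0&\eta\\\theta&0\end{smallmatrix}\right)$. In each copy, the matrices $A_\nu X$, $XD_\nu$ and $XC_\nu X$ vanish outside the top left entry, where they equal $a_\nu\theta$, $\eta d_\nu$ and $\eta c_\nu\theta$. Hence
\begin{equation}\label{eq:riccati}
B_\nu=A_\nu X+XD_\nu-XC_\nu X .
\end{equation}
Put
\[
U=\begin{pmatrix}\Omega&0\\w\be^{\top}&X\bx^{\top}\\0&I\end{pmatrix},\qquad
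V=\begin{pmatrix}I&\bx X&0\\0&-w\be&\Omega\end{pmatrix},\qquad
M_\nu=\begin{pmatrix}\bx(A_\nu-XC_\nu)\be^{\top}&0\\w\be C_\nu\be^{\top}&\be(C_\nu X-D_\nu)\bx^{\top}\end{pmatrix}.
\]
By~\eqref{eq:rules} we have $UV=H$. Using also~\eqref{eq:riccati},
\[
UM_\nu=\begin{pmatrix}0&0\\wxA_\nu\be^{\top}&x(A_\nu X-B_\nu)\bx^{\top}\\w\be C_\nu\be^{\top}&\be(C_\nu X-D_\nu)\bx^{\top}\end{pmatrix}=T_\nu U .
\]
Let $M_\Delta$ multiply the $i$-th copy by $x^i$ in each of the six groups of coordinates. Since $U$ does not mix copies, $UM_\Delta=T_\Delta U$. It follows that $UM_\omega V=T_\omega UV=Y(\omega)$ for all $\omega$.
\end{proof}

\subsection{From realizations to solutions}

Consider now an arbitrary realization $(U,M_\sigma,V)$ of $Y$ over $O$. Since $UV=H$, its dimension is $6k+j$ for some $j\ge0$. Split $U$ into block rows $U_1,U_2,U_3$ and $V$ into block columns $V_1,V_2,V_3$, of sizes $3k,k,3k$. A bar denotes reduction modulo $\mm$.

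\begin{lemma}\label{lem:linear}
Suppose that $xZ_1+yZ_2+zZ_3=PQ$ for matrices over $O$. Then each $\bar Z_i$ maps $\ker\bar Q$ into the column space of $\bar P$. In particular, $\rk\bar Z_i\le\rk\bar P+\rk\bar Q$.
\end{lemma}
\begin{proof}
Let $u$ be a row and $v$ a column over $O$ with $\bar u\bar P=0$ and $\bar Q\bar v=0$. Then $uPQv\in\mm^2$. The independence of $x,y,z$ modulo $\mm^2$ gives $\bar u\bar Z_i\bar v=0$ for each $i$.
\end{proof}

In the realization of Lemma~\ref{lem:yes}, both $U_2-X\bx^{\top}U_3$ and $V_2-V_1\bx X$ vanish modulo $w$. Every realization has a similar property outside $O(j)$ coordinates.

\begin{lemma}\label{lem:normal}
After a change of basis of $O^{6k+j}$, there are matrices $\Xi\in O^{k\times3k}$ and $\Theta\in O^{3k\times k}$ such that
\[
U_2-\Xi U_3\equiv\begin{pmatrix}0&U'\end{pmatrix},\qquad
V_2-V_1\Theta\equiv\begin{pmatrix}0\\V'\end{pmatrix}\pmod w,
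\]
where $U'$ has $j'$ columns, $V'$ has $j'$ rows, and $j'\le(24\kappa+1)j$. Here $\kappa$ is the constant of Lemma~\ref{lem:generators} for $R'$.
\end{lemma}
\begin{proof}
We have $\bx^{\top}U_1V=0$ and $\rk V\ge6k$, so $\bx^{\top}U_1$ has rank at most $j$. By Corollary~\ref{cor:factor}, it factors with inner dimension at most $\kappa j$. It also equals $xZ_1+yZ_2+zZ_3$, where $Z_1,Z_2,Z_3$ are the three groups of $k$ rows of $U_1$. Lemma~\ref{lem:linear} gives $\rk\bar Z_i\le2\kappa j$, and hence $\rk\bar U_1\le6\kappa j$.

Next write $U_1V_1=\Omega=x\Omega_1+y\Omega_2+z\Omega_3$, where
\[
\Omega_1(v_1,v_2,v_3)^{\top}=(0,v_3,-v_2)^{\top},\qquad
\Omega_2(v_1,v_2,v_3)^{\top}=(-v_3,0,v_1)^{\top}.
\]
The map $v\mapsto(\bar\Omega_1v,\bar\Omega_2v)$ is injective. By Lemma~\ref{lem:linear}, it sends $\ker\bar V_1$ into two copies of the column space of $\bar U_1$. Thus $\rk\bar V_1\ge3k-12\kappa j$. The transposed argument, starting from $UV_3\bx=0$ and $U_3V_3=\Omega$, gives $\rk\bar U_3\ge3k-12\kappa j$.

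Let $V_0$ consist of a maximal set of columns of $V_1$ that are independent modulo $\mm$. Let $U_0$ consist of such a set of rows of $U_3$. As a map on columns, $U_0$ is a split surjection, so its kernel is free. This kernel contains the columns of $V_0$, because $U_3V_1=0$, and they extend to a basis of it. We can therefore choose a basis of $O^{6k+j}$ in which
\[
V_0=\begin{pmatrix}I&0&0\end{pmatrix}^{\top},\qquad U_0=\begin{pmatrix}0&I&0\end{pmatrix}.
\]
The third block has size $j'=6k+j-\rk\bar V_1-\rk\bar U_3\le(24\kappa+1)j$.

In this basis, the first block of $U_2$ is $U_2V_0$. It is a submatrix of $w\be^{\top}$, so it vanishes modulo $w$. The second block of $U_2$ is removed by subtracting combinations of the rows of $U_0$, which defines $\Xi$. Likewise, the second block of $V_2$ is a submatrix of $-w\be$, and its first block is removed by subtracting combinations of the columns of $V_0$, which defines $\Theta$.
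\end{proof}

The matrices $U'$ and $V'$ are the same for all letters. They can therefore disturb only $O(j)$ of the $q$ copies, and any other copy yields a solution.

\begin{lemma}\label{lem:no}
Let $\lambda$ be the length of the Artinian ring $O_\pp/wO_\pp$. If $q>2\lambda(24\kappa+1)j$, then~\eqref{eq:bilinear} has a solution in $F$.
\end{lemma}
\begin{proof}
We work over the domain $O_\pp$, in the basis of Lemma~\ref{lem:normal}. The columns $\gamma\in O_\pp^k$ with $V'\gamma\equiv0\pmod w$ form a submodule of colength at most $\lambda j'$. Its image in $F^k$ has codimension at most $\lambda j'$, and so lies in at most $\lambda j'$ coordinate hyperplanes. The same holds for the rows $\gamma'$ with $\gamma'U'\equiv0\pmod w$. Since $q>2\lambda j'$, there are an index $i$ and such vectors $\gamma,\gamma'$ whose $(i,0)$ entries are units. Scale both entries to $1$. For every matrix $M$ over $O_\pp$ we then have
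\begin{equation}\label{eq:w2}
\gamma'(U_2-\Xi U_3)\,M\,(V_2-V_1\Theta)\gamma\in w^2O_\pp .
\end{equation}

The elements $x,x^2,\dots,x^q$ are distinct modulo $\pp$, because $x\in\mm\setminus\pp$. By interpolation, there is a polynomial $f$ over $O_\pp$ such that $f(T_\Delta)$ is the projection onto the $i$-th copy. Fix $\nu\in\Gamma_0$ and put $M=f(M_\Delta)M_\nu$. By linearity, $UMV=f(T_\Delta)T_\nu H$. This is the matrix~\eqref{eq:TH} with all copies but the $i$-th erased.

Let $\theta^*$ and $\eta^*$ consist of the entries $(i,1),\dots,(i,r)$ of the column $\be^{\top}\Theta\gamma$ and of the row $\gamma'\Xi\be$, respectively. They do not depend on $\nu$. Expanding~\eqref{eq:w2} in terms of the blocks of $UMV$ gives
\[
w\,\bigl(x^2b_\nu-x\,a_\nu\theta^*-x\,\eta^*d_\nu+\eta^*c_\nu\theta^*\bigr)\in w^2O_\pp .
\]
Cancel $w$ and reduce modulo $\pp$. Then $\theta^*/x$ and $\eta^*/x$ solve~\eqref{eq:bilinear} in $F$.
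\end{proof}

\subsection{Proof of the gap theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $N=13(r+1)$, so that $Nq=13k$. Take any $R$-WA for $L_Y$ and map its weights to $O$. Projective modules over $O$ are free. By Lemma~\ref{lem:encode}, the automaton therefore has $7k+(6k+j)$ states, where $6k+j$ is the dimension of a realization over $O$ and $j\ge0$.

If $h\in\Halt$, Lemmas~\ref{lem:yes} and~\ref{lem:encode} show that $13k$ states are attained. If $h\notin\Halt$, Lemma~\ref{lem:no} gives $j\ge q/(2\lambda(24\kappa+1))$. The theorem follows with $\delta=1/(4N\lambda(24\kappa+1))$, which depends on neither $h$ nor $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Suppose that an algorithm always returns at most $(1+\delta)s+c$ states. Fix $q$ with $\delta Nq>c$. On the automata of Theorem~\ref{thm:gap}, the output has fewer than $(1+2\delta)Nq$ states exactly when $h\in\Halt$. This would decide $\Halt$.
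\end{proof}

\section{The extra state over $\OK[t]$}\label{sec:extra}

The ring $\OK[t]$ is regular of dimension two, so the previous construction does not apply. Instead we use an ideal class, as in the hardness proof of~\cite{agps}. Here the class serves to prescribe the dimension of an invariant subspace. In this section $S=\FF_3[t]$ and $F=\FF_3(t)$.

\subsection{Invariant subspaces of prescribed dimension}

The next lemma combines two known devices. One is a function field version of Robinson's passage to homogeneous equations by sums of squares; see~\cite{poonen} for such reductions. The other is Reineke's description of projective varieties by subrepresentations~\cite{reineke}.

\begin{lemma}\label{lem:subspace}
There are integers $n_0,d\ge1$ and a finite set $\Gamma$ with the following property. From $h$ one can compute $n\le n_0$ and matrices in $S^{n\times n}$, indexed by $\Gamma$, that have a common invariant subspace of dimension $d$ in $F^n$ if and only if $h\in\Halt$.
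\end{lemma}
\begin{proof}
Take $\Phi_h$ from Lemma~\ref{lem:dioph} with $R=S$, and let $\pi=t(t-1)$. For each unknown $\xi$, add three new unknowns and the equation
\begin{equation}\label{eq:squares}
(\pi\xi)^2+\zeta_1^2+\pi(\zeta_2^2+\zeta_3^2)=1 .
\end{equation}
For $\xi\in S$ this is solvable in $F$, by the Hasse--Minkowski theorem~\cite{omeara}. Indeed, at the places $t$ and $t-1$ the element $1-\pi^2\xi^2$ is a non-zero square. At every other place $\pi$ has even order, so the ternary form in the $\zeta_i$ is isotropic and represents everything.

Homogenize all equations to quadratic forms with one more unknown $\xi_0$. Since $-1$ is not a square in $\FF_3$, a sum of two squares, not both zero, is non-zero and has even order at $t$. So the left side of~\eqref{eq:squares} has only the trivial zero, and $\xi_0=0$ forces all unknowns to vanish. We obtain quadratic forms in a fixed number $e$ of unknowns that have a non-trivial common zero in $F$ if and only if $h\in\Halt$.

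Replace the product of the $i$-th and $j$-th unknowns by $Z_{ij}$. The resulting linear equations define a space $E$ of symmetric $e\times e$ matrices over $F$. It contains a matrix of rank one if and only if $h\in\Halt$.

Consider two kinds of operators on $E^{e+1}\oplus F^e$. For each $i,j$, one operator moves the $i$-th component in $E^{e+1}$ to the $j$-th. For each $i$, one operator sends the $i$-th row of the first component to $F^e$. Each operator kills all other components. The common invariant subspaces are the spaces $(E')^{e+1}\oplus W'$, where $E'\subseteq E$ and where $W'\subseteq F^e$ contains all rows of all members of $E'$.

Such a space has dimension $d=e+2$ exactly when $\dim E'=\dim W'=1$. This is possible exactly when $E$ contains a matrix of rank one. It remains to choose a basis and to scale each operator so that its entries lie in $S$.
\end{proof}

\subsection{The reduction}

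\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Let $c_0=\max(n_0,d)$ and $R=\OK[t]$, and let $\pp$ be the given prime, so that $R/\pp R=S$. Given $h$, compute $n$ and the matrices of Lemma~\ref{lem:subspace}, acting on rows. Choose an ideal $\ia\subseteq\OK$ coprime to $\pp$ in the class of $\pp^{d-n}$. Only finitely many such choices are needed. Put
\[
P=R^{n-1}\oplus\ia R\subseteq R^n,\qquad\text{so that}\qquad P/\pp P=S^n .
\]
Every element of $S$ lifts to $\ia R$, and a matrix with entries in $\ia R$ maps $P$ into itself. Lift the given matrices in this way to matrices $M_\sigma$.

Ideals of $\OK$ have two generators. Hence there are a $2n\times n$ matrix $U$ whose rows generate $\pp P$, and an $n\times2n$ matrix $V$ over $K$ whose columns generate the dual of $P$. Put $Y(\omega)=UM_\omega V$. The module $P$ has $n+1$ generators, so $Y$ has a realization of dimension $n+1$, as in Lemma~\ref{lem:lattice}. Lemma~\ref{lem:encode} turns it into an $R$-WA with $3n+1$ states. Since $UV$ has rank $n$, the same lemma over $K(t)$ shows that $L_Y$ has rank $3n$. We claim that $\st_R(L_Y)=3n$ if and only if $h\in\Halt$.

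Suppose that $W\subseteq F^n$ is invariant of dimension $d$. Let $E\subseteq P$ be the preimage of $W\cap S^n$. It contains $\pp P$ and is stable under the $M_\sigma$, so $Y$ has a realization on $E$. Since $S$ is Euclidean, a product of elementary matrices carries $W\cap S^n$ to the span of the last $d$ coordinates. Elementary matrices lift to automorphisms of $P$. Therefore
\[
E\cong(\pp R)^{\oplus(n-d)}\oplus R^{d-1}\oplus\ia R .
\]
This module is free by Steinitz's theorem over $\OK$, because $\pp^{n-d}\ia$ is principal. So $\st_R(L_Y)=3n$.

Conversely, suppose that $\st_R(L_Y)=3n$. By Lemma~\ref{lem:encode}, $Y$ has a realization on a module $E$ with $R^{2n}\oplus E\cong R^{3n}$. As $Y(\varepsilon)$ has rank $n$, we can identify $E\otimes K(t)$ with $K(t)^n$ so that the input and output maps become $U$ and $V$. The values $Y(\sigma)$ then force the transition maps to be the $M_\sigma$. Thus $\pp P\subseteq E\subseteq P$, and the image of $E$ in $S^n$ spans an invariant subspace of $F^n$, of some dimension $j$.

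The fractional ideal $\bigwedge^nE$ is principal, since $E$ is stably free. It agrees with $\pp^{n-j}\ia R$ at the prime $\pp R$, by the theory of elementary divisors. It also agrees with it at every other prime of height one, where $E$ and $P$ coincide. Since $R$ is integrally closed, these two invertible ideals are equal. Setting $t=0$ shows that $\pp^{n-j}\ia$, and hence $\pp^{d-j}$, is principal. As $|d-j|\le c_0$, we get $j=d$, so $h\in\Halt$.

The automaton with $3n+1$ states is therefore state-minimal if and only if $h\notin\Halt$.
\end{proof}

\appendices

\section{Proofs for Section~\ref{sec:positive}}\label{app:generators}

\begin{proof}[Proof of Lemma~\ref{lem:generators}]
We may assume $n\ge1$. The dual of a finitely generated module is the kernel of a map between free modules. Over a regular local ring of dimension two it is therefore free. Together with Fact~\ref{fact:forster}, this proves the regular case.

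For the general case, first note that the ideals of a one-dimensional finitely generated domain $S$ need only boundedly many generators. Indeed, fix $0\ne c\in S$ with $c\tilde S\subseteq S$. A non-zero ideal $\ia$ contains $c\ia\tilde S$ with index at most $|\tilde S/c\tilde S|$. The latter module has two generators over $\tilde S$, and $\tilde S$ is a finitely generated $S$-module.

Choose $0\ne f\in R$ with $f\tilde R\subseteq R$ and $R[1/f]$ regular. Let $\pp_1,\dots,\pp_u$ be the minimal primes over $fR$. Let $g$ bound the number of generators of the ideals of all the $R/\pp_i$. For a finitely generated $R/fR$-module $E$, let $\lambda(E)$ be the sum of the lengths of the $E_{\pp_i}$.

We claim that if $E$ has no non-zero finite submodule, then $g\lambda(E)$ elements generate it. Suppose that $E\ne0$. An associated prime of $E$ is not maximal, so $E$ has a submodule $E_0\cong R/\pp_i$ for some $i$. Let $E_1/E_0$ be the largest finite submodule of $E/E_0$. Then $\pp_iE_1$ is finite, and hence zero. So $E_1$ is a torsion-free $R/\pp_i$-module of rank one, and is isomorphic to an ideal. The quotient $E/E_1$ has no non-zero finite submodule, and $\lambda(E/E_1)=\lambda(E)-1$. The claim follows by induction.

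Now put $\tilde M=\{v:vG\subseteq\tilde R\}$, so that $f\tilde M\subseteq G^*\subseteq\tilde M$. Evaluation at generators of $G$ embeds $\tilde M/f\tilde M$ in a power of $\tilde R/f\tilde R$. Since $\tilde R$ is integrally closed, the associated primes of $\tilde R/f\tilde R$ have height one. Hence $\tilde M/f\tilde M$ has no non-zero finite submodule. Each $\tilde R_{\pp_i}$ is a principal ideal domain, so $\lambda(\tilde M/f\tilde M)=n\lambda(\tilde R/f\tilde R)$.

By the claim, there is a constant $c'\ge1$, depending only on $R$, such that every submodule of $\tilde M/f\tilde M$ has $c'n$ generators. At a maximal ideal containing $f$, Nakayama's lemma then gives $c'n$ generators of $\tilde M$. At the other maximal ideals $\tilde M$ is free of rank $n$. By Fact~\ref{fact:forster}, the module $f\tilde M\cong\tilde M$ has $c'n+2$ generators. Adding $c'n$ generators of $G^*/f\tilde M$, we see that $\kappa=2c'+2$ suffices.
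\end{proof}

\section{Proofs for Section~\ref{sec:gap}}\label{app:dioph}

We use the following published results. Let $F$ be a global function field of characteristic $p$.
\begin{enumerate}
\item The set $\{(a,a^{p^j}):a\in F,\ j\ge0\}$ is Diophantine over $F$. So is the valuation ring of some discrete valuation $v$ of $F$~\cite{es,shlap}.
\item Write $i\mid_pi'$ if $i'=p^ji$ for some $j\ge0$. Multiplication has a positive existential definition in $(\ZZ_{>0},1,+,\mid_p)$~\cite{pheidas}.
\item Every recursively enumerable set of positive integers is Diophantine~\cite{mat}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:dioph}]
The field $F$ is a global function field. As in~\cite[Sec.~2]{es}, represent a positive integer $i$ by the elements of $F$ of valuation $i$. By the first result above, the set of representatives is Diophantine, and so are equality, addition and $\mid_p$ of the represented integers. Fix $\tau$ with $v(\tau)=1$. By the other two results, there is a single polynomial system $\Psi$ over $F$ such that $\Psi(\tau^h,\xi)$ has a solution $\xi$ in $F$ if and only if $h\in\Halt$.

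To clear denominators we must express that an element is non-zero. We adapt a usual method for this; compare~\cite{mb}. We construct $g\in S[u]$ that has no root in $F$ but has a root modulo every non-zero element of $S$.

Let $\wp(u)=u^p-u$, and let $t\in S$ be transcendental over $\FF_p$. The $\FF_p$-span of the powers $t^i$ with $i>0$ and $p\nmid i$ is infinite, and it meets $\wp(\FF_p(t))$ only in $0$. Its intersection with $\wp(F)$ is finite. Indeed, by Artin--Schreier theory, a subgroup of order $p^j$ of this intersection gives a subextension of $F/\FF_p(t)$ of degree $p^j$. So there is a two-dimensional $\FF_p$-space $W\subseteq S$ with $W\cap\wp(F)=0$. Put
\[
g(u)=\prod_{0\ne a\in W}(u^p-u-a).
\]
This polynomial has no root in $F$. For $0\ne b\in S$, the finite ring $S/bS$ is a product of local rings. In the residue field of each factor, some non-zero $a\in W$ has trace zero over $\FF_p$. Then $u^p-u-a$ has a simple root in that field, which lifts to the factor. Hence $g$ has a root in $S/bS$.

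Now replace each unknown $\xi_i$ of $\Psi(\tau^h,\xi)$ by $\xi_i/b$, with a new unknown $b$. Clear all denominators, and add the equation $bb'=g(u)$ in new unknowns $b'$ and $u$. This gives a system over $S$. A solution in $F$ has $b\ne0$, so it exists only if $h\in\Halt$. If $h\in\Halt$, a common denominator $b$ of a solution of $\Psi(\tau^h,\xi)$ gives a solution in $S$.

Next lift the coefficients to $R$. To each equation add a linear combination, with new unknowns as coefficients, of fixed generators of the kernel of $R\to S$. Solutions in $S$ then lift to $R$, and solvability in $F$ is unchanged. Finally, introduce new unknowns for products until all degrees are at most two. All these steps are effective, and only the coefficients depend on $h$.
\end{proof}

\end{document}
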